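\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true, citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Depth Dependence of Gradient Descent\\ for Deep Linear Residual Networks}
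\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the cost of gradient descent grows with the depth $L$ of a linear residual network under the zero-asymmetric (ZAS) initialization. Wu, Wang and Ma \cite{wu} proved that $O(L^3\log(1/\eps))$ iterations give loss $\eps$ on whitened data. For the same network and initialization, we prove that a constant learning rate of order $1/L$ needs only $O(\sqrt L+\log(1/\eps))$ iterations, for every target matrix. The same bound holds for every analytic, smooth and strongly convex loss with an invertible minimizer, and $O(\sqrt L+\log L\log(1/\eps))$ iterations suffice for least squares on arbitrary data. Every stable learning rate needs $\Omega(\sqrt L)$ iterations. If the target may vary with $L$ and $\eps$ in the unit ball, the worst case on whitened data is $\Theta(L\log(1+1/\sqrt{L\eps}))$.
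\end{abstract}

\section{Introduction}

Residual networks with very many layers are trained successfully by plain gradient methods. A theory of this phenomenon should say how many iterations the additional layers cost. The question is already difficult for the deep linear network
\begin{equation}
 \bx\mapsto W_LW_{L-1}\cdots W_1\bx ,
\end{equation}
where depth makes the objective non-convex without changing the functions that can be represented.

For narrow networks the answer depends on the initialization. Shamir \cite{shamir} showed that the standard random initializations can need $\exp(\Omega(L))$ iterations at width one. Wu, Wang and Ma \cite{wu} avoided this obstruction with the \emph{zero-asymmetric (ZAS) initialization}, in which the hidden layers start at the identity and the output layer starts at zero. On whitened data, and with a learning rate of order $L^{-3}$, they obtained the bound $O(L^3\log(1/\eps))$ for every target. Their experiments showed much slower growth, about $L^{1/2}$ for the target $-I$ and about $L$ for Gaussian targets. As far as we know, the exponent $3$ has remained the best one proved for this algorithm.

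\paragraph{Our Contributions}
We find the exact exponent, and we remove the whitening assumption. As in \cite{wu}, hidden constants may depend on the learning problem but not on $L$ or $\eps$.
\begin{itemize}
\item In the setting of \cite{wu}, we prove the bound $O(\sqrt L+\log(1/\eps))$ for every target, with explicit constants (Theorem~\ref{thm:white}). Depth and accuracy now enter additively.
\item For every smooth and strongly convex loss, we prove linear convergence with a learning rate of order $1/L$ (Theorem~\ref{thm:linear}). If the loss is also analytic, any fixed accuracy is reached in $O(\sqrt L)$ iterations (Theorem~\ref{thm:main}). This is our main result. It covers least squares with no assumption on the data (Corollary~\ref{cor:ls}).
\item We prove that every stable learning rate needs $\Omega(\sqrt L)$ iterations on every one of these problems (Theorem~\ref{thm:lower}). We also find the worst case over a ball of targets, jointly in $L$ and $\eps$ (Theorem~\ref{thm:minimax}).
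\item We show that multiplying the ZAS initialization by a factor $1+O(\log L/L)$ removes the depth from the iteration count, with no extra width (Corollary~\ref{cor:gain}).
\end{itemize}

\subsection{Related work}

\paragraph{Linear networks}
One group of results concerns the landscape. Spurious local minima are ruled out in \cite{kawaguchi,laurent}. The largest Hessian eigenvalue at a global minimizer grows at least linearly in $L$ \cite{mulayoff,marion}, and its least value is the threshold for usable learning rates \cite{fang}. Our lower bounds use this growth. In \cite{elhishi}, sharp Kurdyka--\L{}ojasiewicz exponents are found in the region of small loss, with constants that depend on the depth. We need a gradient inequality at all loss levels, with the correct dependence on $L$.

Another group follows the trajectory. The results of \cite{bartlett,arora} require a special target or a small initial loss. Iteration counts independent of $L$ are known for wide, randomly initialized networks \cite{duhu,hu}. They are also known for residual networks of width at least $d+k$ placed between frozen and suitably scaled input and output maps \cite{zou}, where $d$ and $k$ are the input and output dimensions. None of these results applies to ZAS. For general initializations, \cite{nguegnang} proves convergence to a critical point, and the learning rate worked out there is again of order $L^{-3}$. Discrete-time rates for general losses are known for two layers \cite{xu}. For gradient flow, \cite{min} derives exponential rates from the imbalance between layers, \cite{mamun} shows that these rates are exact in the worst case over targets, and \cite{zhangpeyre} gives rates uniform in depth for scaled residual blocks under an a priori norm bound. Results on the flow leave the learning rate, and hence the iteration count, undetermined.

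The closest work is \cite{wu}, from which we take the initialization, the use of approximately invariant matrices, and the gradient bound for the output layer. The reduction to scalar modes on whitened data follows \cite{saxe}. Bounding the drift of the invariant matrices by the decrease of the loss is an idea from \cite{duhulee,nguegnang}. Our additions are an estimate that needs only the \emph{total} drift over all layers, and a gradient inequality that uses the contribution of every hidden layer.

\paragraph{Nonlinear networks}
ZAS is a linear counterpart of the fixup initialization \cite{fixup}, and a nonlinear variant is tested in \cite{wu}. All results below concern linear networks.

\section{Preliminaries}

Let $L\ge2$ and write $n=L-1$. The network has hidden layers $W_1,\dots,W_n\in\R^{d\times d}$ and an output layer $W_L\in\R^{k\times d}$. Put $W_{j:i}=W_j\cdots W_i$, an empty product being the identity. The objective is
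\begin{equation}\label{eqn:loss}
 \cR(W_1,\dots,W_L)=F(W_{L:1}).
\end{equation}
Throughout, $F:\R^{k\times d}\to\R$ is twice continuously differentiable, and
\begin{equation}\label{eqn:assume}
 0\prec\mu I\preceq\nabla^2F\preceq\beta I,\qquad \min F=F(\Phi)=0,\qquad \Phi\ne0 .
\end{equation}
We call $\Phi$ the target and set $\kappa=\beta/\mu$. The case of \emph{whitened data}, treated in \cite{wu} for $k=d$, is
\begin{equation}\label{eqn:white}
 F(P)=\tfrac12\|P-\Phi\|_F^2 .
\end{equation}

Write $P=W_{L:1}$ and $G=\nabla F(P)$. Gradient descent with constant learning rate $\eta>0$ is
\begin{equation}\label{eqn:gd}
 W_l(t+1)=W_l(t)-\eta\nabla_l\cR(t),\qquad \nabla_l\cR=W_{L:l+1}^\T\,G\,W_{l-1:1}^\T,\qquad l=1,\dots,L .
\end{equation}
Its iteration count is $T(\eps)=\inf\{t:\cR(t)\le\eps\}$. We measure the size of the problem by
\begin{equation}\label{eqn:rho}
 \rho=\max\{\|P\|_F:F(P)\le F(0)\},\qquad \Lambda=1+L\rho^2 .
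\end{equation}
By \eqref{eqn:assume}, $\|\Phi\|_F\le\rho\le(1+\sqrt\kappa)\|\Phi\|_F$ and
\begin{equation}\label{eqn:basic}
 F(0)\le\tfrac12\beta\rho^2,\qquad 2\mu F(P)\le\|\nabla F(P)\|_F^2\le2\beta F(P).
\end{equation}

\paragraph{Notations}
We write $\|\cdot\|_2$ for the spectral norm, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $\spr(\cdot)$ for the spectral radius. Singular values $\sigma_i(\cdot)$ are in decreasing order. We set $\|\nabla\cR\|^2=\sum_{l=1}^L\|\nabla_l\cR\|_F^2$. A superscript $+$ marks a value after one step of \eqref{eqn:gd}.

\section{Zero-asymmetric initialization}

\begin{definition}[\cite{wu}]
The \emph{ZAS initialization} is
\begin{equation}\label{eqn:init}
 W_1(0)=\dots=W_n(0)=I,\qquad W_L(0)=0 .
\end{equation}
\end{definition}

Unless stated otherwise, gradient descent starts from \eqref{eqn:init}.

On whitened data the dynamics splits into scalar problems. Let $\Phi=\sum_{i=1}^r\sigma_i\bu_i\bv_i^\T$ be a singular value decomposition with $\sigma_1\ge\dots\ge\sigma_r>0$, and consider weights of the form
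\[
 W_l=I+\sum_i(a_i-1)\bv_i\bv_i^\T\quad(l\le n),\qquad W_L=\sum_ib_i\bu_i\bv_i^\T .
\]
Put $p_i=a_i^nb_i$ and $e_i=\sigma_i-p_i$. Then $\cR=\frac12\sum_ie_i^2$, and
\[
 \nabla_l\cR=-\sum_ie_ia_i^{n-1}b_i\,\bv_i\bv_i^\T\quad(l\le n),\qquad \nabla_L\cR=-\sum_ie_ia_i^n\,\bu_i\bv_i^\T .
\]
So this form is preserved for every $\eta$, and each \emph{mode} $(a,b)=(a_i,b_i)$ evolves on its own:
\begin{equation}\label{eqn:mode}
 a^+=a+\eta ea^{n-1}b,\qquad b^+=b+\eta ea^n,\qquad e=\sigma-a^nb,\qquad (a(0),b(0))=(1,0).
\end{equation}

\paragraph{Understanding the role of depth}
The following heuristic explains the exponent $1/2$ and is not used in the proofs. In continuous time, a mode satisfies
\[
 \dot p=\left(a^{2n}+np^2/a^2\right)(\sigma-p),
\]
and the first factor is comparable to $1+Lp^2$. The analysis of \cite{wu} keeps the term $1$, which the output layer supplies. The hidden layers supply $Lp^2$. This term restricts the learning rate to order $1/L$, but it also speeds up the flow once $p$ exceeds $L^{-1/2}$. The time to reach $\sigma/2$ is of order $\int_0^\infty(1+Lp^2)^{-1}dp\asymp L^{-1/2}$, which amounts to $\sqrt L$ iterations. After that, each iteration removes a constant fraction of the error.

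\section{Main results}

We begin with whitened data, where the proof is short and the constants are explicit. We then state the results for general losses, whose proofs are in the appendices, and finish with the lower bounds.

\subsection{Whitened data}

\begin{theorem}[Whitened data]\label{thm:white}
Consider the loss \eqref{eqn:white}. Let $\eta\le(1+2n\sigma_1^2)^{-1}$ and $\nu=n/(1+\sigma_1^{2/L})$. Then for all $i$ and $t$,
\begin{equation}\label{eqn:white_rate}
 0\le e_i(t)\le\sigma_i\min\left\{(1-\eta)^t,\ \exp\left[-\left(1+\frac{\nu\sigma_i^2}4\right)\left(\eta t-\frac5{\sigma_i\sqrt\nu}\right)\right]\right\}.
\end{equation}
In particular, $\cR(t)\le(1-\eta)^{2t}\cR(0)$. If $\eta=(1+2n\sigma_1^2)^{-1}$, and $L$ is large enough that $n\sigma_1^2\ge1$ and $\sigma_1^{2/L}\le2$, then for $0<\eps\le\cR(0)$,
\begin{equation}\label{eqn:white_count}
 T(\eps)\le\left\lceil26\,\frac{\sigma_1^2}{\sigma_r}\sqrt L+18\,\frac{\sigma_1^2}{\sigma_r^2}\log\frac{\cR(0)}\eps\right\rceil .
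\end{equation}
\end{theorem}

Here $\sigma_r$ is the smallest \emph{nonzero} singular value, so the target may have any rank. The proof rests on a two-sided estimate for one step.

\begin{lemma}\label{lem:mode}
Let $\sigma>0$ and $\eta\le(1+2n\sigma^2)^{-1}$. Along \eqref{eqn:mode}, $p=a^nb$ stays in $[0,\sigma]$, and
\begin{equation}\label{eqn:mode_step}
 \left[1-\eta(1+2n\sigma^2)\right]e\ \le\ e^+\ \le\ \left[1-\eta\left(1+\frac{np^2}{1+\sigma^{2/L}}\right)\right]e .
\end{equation}
\end{lemma}

\begin{proof}
We show by induction that $a\ge1$, $0\le b\le a$, $a^2-b^2\le1$ and $p\le\sigma$. These hold at $t=0$. Whenever they hold, $b^L\le p\le\sigma$, and therefore
\[
 a^2\le1+\sigma^{2/L},\qquad a^{2n}\le1+na^{2n-2}(a^2-1)\le1+np^2\le1+n\sigma^2 .
\]
The number $x=\eta ea^{n-1}$ lies in $[0,1]$, because $\sigma a^{n-1}\le1+n\sigma^2$. Since $a^+=a+xb$ and $b^+=b+xa$, we have
\[
 a^+-b^+=(1-x)(a-b),\qquad (a^+)^2-(b^+)^2=(1-x^2)(a^2-b^2).
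\]
So the first three conditions persist.

Next put $y=\eta ep/a^2\ge0$, so that $p^+=(1+y)^n(p+\eta ea^{2n})$. Then $p^+\ge p+\eta e+nyp$, which gives the right inequality in \eqref{eqn:mode_step}. Also
\[
 e^+=(1+y)^n\left[\sigma(1+y)^{-n}-p-\eta ea^{2n}\right].
\]
As $(1+y)^{-n}\ge1-ny$, the bracket is at least $e-n\sigma y-\eta ea^{2n}\ge[1-\eta(1+2n\sigma^2)]e\ge0$. This proves the left inequality, and with it $p^+\le\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:white}]
Fix a mode. Lemma~\ref{lem:mode} gives $0\le e^+\le[1-\eta(1+\nu p^2)]e$. Hence $p$ is nondecreasing and $e(t)\le\sigma(1-\eta)^t$.

Let $t_1$ be the first time at which $p>\sigma/2$. Put $z=p+\nu^{-1/2}$ and $h=\eta\sigma\nu/4$. For $t<t_1$,
\[
 z^+-z\ge\frac{\eta\sigma}2(1+\nu p^2)\ge hz^2,\qquad
 hz\le\frac\eta4\left(\frac{\nu\sigma^2}2+\sigma\sqrt\nu\right)\le\frac\eta4(1+\nu\sigma^2)\le\frac14 .
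\]
Thus $1/z-1/z^+\ge h/(1+hz)\ge\eta\sigma\nu/5$. Since $1/z$ starts at $\sqrt\nu$ and stays positive, $\eta t_1\le5/(\sigma\sqrt\nu)$. From time $t_1$ on, each step multiplies $e$ by at most $1-\eta(1+\nu\sigma^2/4)$. This proves \eqref{eqn:white_rate}.

It follows that $\cR(t)\le\eps$ once
\[
 \eta t\ge\frac5{\sigma_r\sqrt\nu}+\frac2{\nu\sigma_r^2}\log\frac{\cR(0)}\eps .
\]
Under the additional hypotheses, $1/\eta\le3n\sigma_1^2$ and $\nu\ge n/3$, which gives \eqref{eqn:white_count}.
\end{proof}

\begin{remark}
For $\Phi=-I$, the bound reads $T(\eps)\le\lceil26\sqrt L+18\log(d/2\eps)\rceil$ at every depth $L\ge2$. Together with Theorem~\ref{thm:lower}, it establishes the exponent $1/2$ that was measured for this target in \cite{wu}.
\end{remark}

\subsection{General losses}

Without whitening, the singular vectors rotate during training and there are no independent modes. We first show that a learning rate of order $1/L$ still works.

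\begin{theorem}[Linear convergence]\label{thm:linear}
If $F$ satisfies \eqref{eqn:assume} and $\eta\le(50\beta\Lambda)^{-1}$, then
\begin{equation}
 \cR(t)\le\left(1-\tfrac34\eta\mu\right)^t\cR(0),\qquad t=0,1,2,\dots
\end{equation}
\end{theorem}

The largest such rate gives $O(\kappa(1+L\rho^2)\log(\cR(0)/\eps))$ iterations, with an absolute constant. On whitened data $\rho=2\|\Phi\|_F$, while the bound of \cite{wu} has the factor $L^3\phi^6$ with $\phi\ge\max\{2\|\Phi\|_F,1\}$. Our main theorem shows that the same iterates converge much faster on any fixed analytic loss.

\begin{theorem}[Square-root dependence on the depth]\label{thm:main}
Let $F$ be real analytic and satisfy \eqref{eqn:assume}. There is a constant $C$, depending only on $F$, such that for all $L\ge2$, $\eta\le(50\beta\Lambda)^{-1}$ and $0<\eps\le1$,
\begin{equation}
 T(\eps)\le\frac C{\eta L}\left(\sqrt L+\tau\right),\qquad
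 \tau=\begin{cases}
 \log(1/\eps)&\text{if $k=d$ and $\Phi$ is invertible},\\[2pt]
 \log L\,\log(1/\eps)&\text{if $\rank\Phi=\min\{k,d\}$},\\[2pt]
 L\log\left(1+\frac1{L\eps}\right)&\text{for every $\Phi$}.
 \end{cases}
\end{equation}
In particular, $\eta=(50\beta\Lambda)^{-1}$ gives $T(\eps)=O(\sqrt L+\tau)$.
\end{theorem}

In the last case $\tau\le1/\eps$, so a fixed accuracy always costs $O(\sqrt L)$ iterations. The constant $C$ comes from a compactness argument and is not explicit. For least squares, the last case is never needed.

\begin{corollary}[Arbitrary data]\label{cor:ls}
Let $X$ and $Y$ be data matrices with $d$ and $k$ rows and $YX^\T\ne0$. Let $s$ be the smallest nonzero singular value of $X$. Run gradient descent from \eqref{eqn:init} on $\frac12\|W_{L:1}X-Y\|_F^2$ with
\[
 \eta=\left[50\|X\|_2^2\left(1+4L\|Y\|_F^2/s^2\right)\right]^{-1}.
\]
For $0<\eps\le1$, the loss is within $\eps$ of its minimum after $O(\sqrt L+\log L\log(1/\eps))$ iterations. If $\rank(YX^\T)=\rank X$, then $O(\sqrt L+\log(1/\eps))$ iterations suffice.
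\end{corollary}

If $YX^\T=0$, the initialization is already a minimizer, so no data set is excluded.

\subsubsection{Overview of the proof}

The matrices $D_l=W_{l+1}^\T W_{l+1}-W_lW_l^\T$ are conserved by gradient flow \cite{duhulee,arora}. We measure their total departure from the ZAS values by
\begin{equation}\label{eqn:delta}
 \delta=\sum_{l=1}^{n-1}\|D_l\|_2+\|I+D_n\|_2 .
\end{equation}
Put $\Gamma(P)=(\|P^\T G\|_F^2+\|GP^\T\|_F^2)^{1/2}$. Appendix~\ref{app:linear} establishes three properties of the trajectory.
\begin{description}
\item[Total drift] The quantity $\delta+4\eta\cR$ never increases, so $\delta=O(1/L)$.
\item[Descent] Each step lowers $\cR$ by at least $\frac\eta2\|\nabla\cR\|^2$.
\item[Gradient bound] For large $L$, and with $c>0$ independent of $L$,
\begin{equation}\label{eqn:three}
 \|\nabla\cR\|^2\ge c\left(\cR+L\spr(P^\T G)^2+\frac L{\log L}\Gamma(P)^2\right).
\end{equation}
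\end{description}
The first term of \eqref{eqn:three} gives Theorem~\ref{thm:linear}. The second appears because $W_l^\T\nabla_l\cR$ is similar to $P^\T G$ for every $l$.

The last two terms vanish at the critical points of $F$ on the manifolds of matrices of fixed rank. Training can slow down near any of these points, and we do not know which ones it visits. We therefore count iterations by loss level. Appendix~\ref{app:main} shows that at a small distance $u$ from \emph{any} level, either $\spr(P^\T G)\ge u/(2d)$ or $\Gamma(P)\ge cu^{1-\theta}$, for some $\theta>0$. The gain $\theta$ absorbs the logarithm in \eqref{eqn:three}. As a result, a neighborhood of each positive level is crossed in $O(1/(\eta\sqrt L))$ iterations, as in the scalar heuristic. Finitely many neighborhoods cover the range of the loss.

\begin{remark}
Theorems~\ref{thm:linear} and~\ref{thm:main} do not need the exact initialization \eqref{eqn:init}. Fix $R_0\ge F(0)$ and use it in place of $F(0)$ in \eqref{eqn:rho}. Then $R_0\le\frac12\beta\rho^2$, because the sublevel set contains a ball of radius $\sqrt{2R_0/\beta}$. The proofs apply to every initialization with $\cR(0)\le R_0$ and $\delta(0)\le1/(5L)$. The only changes are that $C$ depends on $R_0$ and that the drift bound becomes $\delta(t)\le1/(5L)+1/(25L)<1/(4L)$.
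\end{remark}

\subsection{Lower bounds}

\begin{definition}
A learning rate $\eta$ is \emph{stable} if $\eta\lambda_{\max}(\nabla^2\cR)\le2$ at some global minimizer of $\cR$.
\end{definition}

The next lemma is a version of the sharpness estimates in \cite{mulayoff,marion}. We include a proof for our class of losses.

\begin{lemma}\label{lem:stable}
Let $\cS=L\|\Phi\|_2^{2-2/L}$. Every $\eta\le2/(\beta\cS)$ is stable, and every stable $\eta$ is at most $2/(\mu\cS)$.
\end{lemma}

\begin{proof}
At a global minimizer, $\nabla^2\cR=J^*\nabla^2F(\Phi)J$, where $J$ is the differential of the product map. So the largest eigenvalue lies between $\mu\|J\|^2$ and $\beta\|J\|^2$. Moreover,
\[
 \|J^*Z\|^2=\sum_{l=1}^L\|W_{L:l+1}^\T ZW_{l-1:1}^\T\|_F^2 .
\]
With $c=\|\Phi\|_2^{1/L}$, the minimizer $W_1=\dots=W_n=cI$, $W_L=c^{-n}\Phi$ has $\|J\|^2\le\cS$. This proves the first claim.

At an arbitrary minimizer, take $Z=\bu\bv^\T$ with $\bu,\bv$ leading singular vectors of $\Phi$. Put $x_l=\|W_{L:l+1}^\T\bu\|$ and $y_l=\|W_{l:1}\bv\|$. Then $x_L=y_0=1$, and $x_ly_l\ge\|\Phi\|_2$ for $1\le l\le n$. The AM--GM inequality gives $\|J\|^2\ge\sum_lx_l^2y_{l-1}^2\ge\cS$.
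\end{proof}

By AM--GM again, $\cS\le1+n\|\Phi\|_2^2$. So the learning rates in Theorems~\ref{thm:white}, \ref{thm:linear} and~\ref{thm:main} are stable, and their order $1/L$ is the largest stable order.

\begin{theorem}[Every target]\label{thm:lower}
Let $F$ satisfy \eqref{eqn:assume}, let $L\|\Phi\|_F^2\ge1$, and let $\eps<\mu\|\Phi\|_F^2/8$. For every $\eta>0$,
\begin{equation}\label{eqn:lower}
 T(\eps)>\frac1{12\,\eta\beta\|\Phi\|_F\sqrt L}.
\end{equation}
Consequently, every stable learning rate has $\displaystyle T(\eps)>\frac{\|\Phi\|_2^{2-2/L}}{24\kappa\|\Phi\|_F}\sqrt L$.
\end{theorem}

\begin{proof}
Put $g=\frac32\beta\|\Phi\|_F$, so that the right side of \eqref{eqn:lower} is $t_*=1/(8\eta g\sqrt L)$. We claim that for integers $t\le t_*$,
\[
 \|W_L(t)\|_F\le2\eta gt,\qquad \|W_l(t)-I\|_2\le\frac{\eta gt}{2\sqrt L}\quad(l\le n).
\]
This is true at $t=0$. If it is true at some $t\le t_*$, then $\|W_L\|_F\le1/(4\sqrt L)$ and $\|W_l\|_2\le1+1/(16L)$ for $l\le n$. Since $(1+1/(16L))^n\le2$, we get
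\[
 \|P\|_F\le\frac1{2\sqrt L}\le\frac12\|\Phi\|_F,\qquad \|G\|_F\le\beta\|P-\Phi\|_F\le g .
\]
Hence $\|\nabla_L\cR\|_F\le2g$ and $\|\nabla_l\cR\|_F\le g/(2\sqrt L)$ for $l\le n$, which gives the claim at $t+1$. For all $t\le t_*$ we thus have $\cR(t)\ge\frac\mu2\|P-\Phi\|_F^2\ge\frac\mu8\|\Phi\|_F^2>\eps$. The last statement follows from Lemma~\ref{lem:stable}.
\end{proof}

The bound of \cite{wu} depends on the target only through its norm, whereas \eqref{eqn:white_count} also involves $\sigma_r$. The next theorem gives the best possible bound of the former kind, for each fixed dimension.

\begin{theorem}[Worst case over targets]\label{thm:minimax}
Consider \eqref{eqn:white} with $k=d\ge2$. For $L\ge8$ and $0<\eps\le1/9$,
\[
 \frac L{72}\log\left(1+\frac1{\sqrt{L\eps}}\right)
 \le\sup_{0<\|\Phi\|_2\le1}\ \min_{\eta\ \mathrm{stable}}T(\eps)
 \le\left\lceil18L\log\left(1+\sqrt{\frac{2d}{L\eps}}\right)\right\rceil .
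\]
The single learning rate $\eta=1/(2L)$ achieves the upper bound for all these targets.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Theorem~\ref{thm:white} applies with $\eta=1/(2L)$, and $\nu\ge L/4$. It suffices to make every $e_i$ at most $\xi=\sqrt{2\eps/d}$. Put $w_0=\xi\sqrt\nu$ and $\lambda=\log(1+1/w_0)$. Consider a mode with $\sigma>\xi$, and put $w=\sigma\sqrt\nu>w_0$.

If $w\le1$, the first bound in \eqref{eqn:white_rate} gives $e\le\xi$ once $\eta t\ge\log(w/w_0)$, and $\log(w/w_0)\le\lambda$. If $w>1$, then $\lambda\ge\log(1+1/w)\ge(\log2)/w$, and $\log(w/w_0)\le w\lambda$ by Bernoulli's inequality. The second bound in \eqref{eqn:white_rate} gives $e\le\xi$ once $\eta t$ reaches
\[
 \frac5w+\frac{\log(w/w_0)}{1+w^2/4}\le8\lambda+\lambda .
\]
So $t\ge18L\lambda$ suffices for all modes, and $1/w_0\le\sqrt{2d/(L\eps)}$.

\emph{Lower bound.} Take $\Phi=\diag(1,\sigma,0,\dots,0)$ with $0<\sigma\le1$. By Lemma~\ref{lem:stable}, stability forces $\eta\le2/L$. The second mode is itself a network of width one with target $\sigma$, and its loss is at most $\cR$. Put $z=1/\sqrt{L\eps}$.

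If $z\le3$, choose $\sigma=3\sqrt\eps$. Then $L\sigma^2\ge1$ and $\eps<\sigma^2/8$. Applying \eqref{eqn:lower} to the second mode gives $T(\eps)\ge\sqrt L/(24\sigma)=Lz/72\ge\frac L{72}\log(1+z)$.

If $z>3$, choose $\sigma^2=1/(2L)$. Then $\eta(1+2n\sigma^2)\le2\eta\le1/2$, and Lemma~\ref{lem:mode} gives $e(t)\ge\sigma(1-2\eta)^t\ge\sigma\exp(-8t/L)$ for this mode. Hence $\cR(t)\ge\exp(-16t/L)/(4L)$, and $T(\eps)\ge\frac L8\log(z/2)$. Finally, $(z/2)^9\ge1+z$ for $z\ge3$.
\end{proof}

\begin{remark}
Some restriction on $\eta$ is necessary in these results. On whitened data, $\eta=1$ gives $W_L(1)=\Phi$ and lands exactly on a minimizer, which is unstable for large $L$.

On whitened data, such exceptions are limited to countably many learning rates for each $\Phi$ and $L$. Indeed, suppose that $\eta>2/\cS$, that the weights converge to a global minimizer, and that $e_1(t)\ne0$ for all $t$. If $(a,b)$ is the limit of the first mode, then $e_1(t+1)/e_1(t)\to1-\eta(a^{2n}+na^{2n-2}b^2)$. By AM--GM this limit is at most $1-\eta\cS<-1$, which contradicts $e_1(t)\to0$. So convergence at an unstable rate requires $e_1(t)=0$ for some $t$. Each $e_1(t)$ is a polynomial in $\eta$ with value $\sigma_1\ne0$ at $\eta=0$, and so has finitely many roots.
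\end{remark}

\section{An extension to scaled initialization}

Theorem~\ref{thm:lower} shows that the cost $\sqrt L$ is already paid near the initialization. Because Theorem~\ref{thm:linear} depends on $L$ only through $L\rho^2$, a slightly larger initialization avoids this cost.

\begin{corollary}\label{cor:gain}
Let $F$ satisfy \eqref{eqn:assume} and put $\gamma=\Lambda^{1/(2L)}=1+O(\log L/L)$. Start from $W_1=\dots=W_n=\gamma I$ and $W_L=0$, and take $\eta=\gamma^2/(100\beta\Lambda)$. Then
\[
 \cR(t)\le\left(1-\frac3{400\kappa}\right)^t\cR(0).
\]
\end{corollary}

\begin{proof}
The matrices $W_l/\gamma$ follow gradient descent from \eqref{eqn:init} for the loss $P\mapsto F(\gamma^LP)$, with learning rate $\eta/\gamma^2$. For this loss, $\mu$, $\beta$ and $\rho^2$ become $\Lambda\mu$, $\Lambda\beta$ and $\rho^2/\Lambda$. Since $1+L\rho^2/\Lambda\le2$, Theorem~\ref{thm:linear} applies.
\end{proof}

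This is the iteration count $O(\kappa\log(1/\eps))$ of \cite{duhu,hu,zou}. Here it holds at width $d$, with a deterministic initialization and with all layers trained at one learning rate.

\section{Conclusion}

Under the ZAS initialization and the best stable learning rate, a fixed small loss on a fixed analytic problem is reached in $\Theta(\sqrt L)$ iterations. On whitened data, and for invertible targets in general, higher accuracy adds only $O(\log(1/\eps))$ iterations. We have not determined whether the factor $\log L$ for rectangular targets is necessary without whitening. It also remains open whether, for least squares, the constant in Theorem~\ref{thm:main} can be bounded polynomially in the dimensions, norms and condition numbers of the data.

\appendix

\section{Proof of linear convergence}\label{app:linear}

The three lemmas of this appendix concern any weights that satisfy
\begin{equation}\label{eqn:good}
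 n\delta\le\tfrac14,\qquad \cR\le F(0),
\end{equation}
with $\delta$ as in \eqref{eqn:delta}. By \eqref{eqn:rho} and \eqref{eqn:basic}, such weights have $\|P\|_F\le\rho$ and $\|G\|_F\le\beta\rho$. Let $b_1\ge\dots\ge b_d\ge0$ be the square roots of the eigenvalues of $W_L^\T W_L$, and put
\[
 b=b_1=\|W_L\|_2,\qquad \alpha=(1+b^2+\delta)^{1/2}\ge1 .
\]

\subsection{Invariant matrices}

The first lemma refines the comparison with a matrix power in \cite[Appendix~A.1]{wu}.

\begin{lemma}\label{lem:weights}
Under \eqref{eqn:good}, for all $l\le n$ and $i\le d$,
\begin{equation}\label{eqn:weyl}
 |\sigma_i(W_l)^2-1-b_i^2|\le\delta .
\end{equation}
In particular, $W_l$ is invertible and $\|W_l\|_2\le\alpha$. Moreover,
\begin{equation}\label{eqn:weights}
 \alpha^{2n}b^2\le2\rho^2,\qquad \alpha^{2n}\le3\Lambda .
\end{equation}
\end{lemma}

\begin{proof}
Put $S_l=W_l^\T W_l$ for $l\le n$, and $S_L=I+W_L^\T W_L$. With $E_l=S_{l+1}-W_lW_l^\T$, we have $\delta=\sum_{l=1}^n\|E_l\|_2$. For $l\le n$, the matrices $S_l$ and $W_lW_l^\T$ have the same eigenvalues. By Weyl's inequality, the $i$-th eigenvalues of $S_l$ and $S_{l+1}$ differ by at most $\|E_l\|_2$. Summing gives \eqref{eqn:weyl}.

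Let $Z_l=W_{l:1}W_{l:1}^\T-S_{l+1}^l$, so that $Z_0=0$. Since $W_lS_l^{l-1}W_l^\T=(W_lW_l^\T)^l$ for $l\le n$,
\[
 Z_l=W_lZ_{l-1}W_l^\T+(W_lW_l^\T)^l-S_{l+1}^l .
\]
Both $W_lW_l^\T$ and $S_{l+1}$ have norm at most $\alpha^2$. Telescoping the difference of their powers gives
\[
 \|Z_l\|_2\le\alpha^2\|Z_{l-1}\|_2+l\alpha^{2l-2}\|E_l\|_2,\qquad\text{and so}\qquad\|Z_n\|_2\le n\delta\alpha^{2n-2}.
\]
Choose unit vectors with $W_L^\T\bu=b\bv$ and $W_L\bv=b\bu$. Then
\[
 \rho^2\ge\|P^\T\bu\|^2=b^2\bv^\T(S_L^n+Z_n)\bv\ge b^2\left[(\alpha^2-\delta)^n-n\delta\alpha^{2n-2}\right]\ge(1-2n\delta)\alpha^{2n}b^2 .
\]
This is the first bound in \eqref{eqn:weights}. The second follows from
\[
 \alpha^{2n}-1\le n\alpha^{2n}(b^2+\delta)\le2n\rho^2+\tfrac14\alpha^{2n}.\qedhere
\]
\end{proof}

Only the first estimate of the next lemma is needed for Theorem~\ref{thm:linear}. The matrices $P^\T G$ and $GP^\T$ are also used in \cite{elhishi}, where they bound the gradients of the first and last layers.

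\begin{lemma}\label{lem:grad}
Under \eqref{eqn:good},
\begin{equation}\label{eqn:g0}
 \|\nabla\cR\|^2\ge\tfrac34\|G\|_F^2\ge\tfrac32\mu\cR .
\end{equation}
Put $\omega=\log(3\Lambda)>1$. If in addition $\omega\le n/2$, then
\begin{align}
 \|\nabla\cR\|^2&\ge\frac n2\spr(P^\T G)^2,\label{eqn:g1}\\
 \|\nabla\cR\|^2&\ge\frac n{8\omega}\Gamma(P)^2,\label{eqn:g2}\\
 \|\nabla\cR\|^2&\ge\frac n4\,\frac{(\det P)^2}{(2\rho^2)^{d-1}}\|G\|_F^2\qquad\text{when }k=d.\label{eqn:g3}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eqn:weyl}, $\sigma_d(W_{l:1})^2\ge(1-\delta)^n\ge3/4$ for $0\le l\le n$. Since $\nabla_L\cR=GW_{n:1}^\T$, this proves \eqref{eqn:g0}.

Now let $\omega\le n/2$. By \eqref{eqn:weights}, $\alpha^2\le\exp(\omega/n)\le1+2\omega/n\le2$, and so $b^2\le2\omega/n$. For $l\le n$, formula \eqref{eqn:gd} gives
\begin{equation}\label{eqn:similar}
 P^\T G=W_{l-1:1}^\T\left(W_l^\T\nabla_l\cR\right)\left(W_{l-1:1}^\T\right)^{-1}.
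\end{equation}
Similar matrices have the same spectral radius, so $\spr(P^\T G)^2\le\alpha^2\|\nabla_l\cR\|_F^2$. Summing over $l\le n$ proves \eqref{eqn:g1}.

Taking norms in \eqref{eqn:similar} gives $\|P^\T G\|_F^2\le\frac43\alpha^{2l}\|\nabla_l\cR\|_F^2$. The factor $\frac43\alpha^{2l}$ is at most $4$ when $l\le n/\omega$, and at least $n/(2\omega)$ hidden layers satisfy this condition. Also $GP^\T=(\nabla_L\cR)W_L^\T$. Therefore
\[
 \sum_{l\le n}\|\nabla_l\cR\|_F^2\ge\frac n{8\omega}\|P^\T G\|_F^2,\qquad
 \|\nabla_L\cR\|_F^2\ge\frac n{2\omega}\|GP^\T\|_F^2,
\]
which proves \eqref{eqn:g2}.

Finally let $k=d$, and put $\pi_i=b_i^2(1+b_i^2+\delta)^n$. By \eqref{eqn:weights}, $\pi_i\le2\rho^2$. By \eqref{eqn:weyl}, $(\det P)^2\le\prod_i\pi_i\le(2\rho^2)^{d-1}\pi_d$. For each $l\le n$,
\[
 \|\nabla_l\cR\|_F^2\ge b_d^2(1+b_d^2-\delta)^{n-1}\|G\|_F^2\ge(1-2\delta)^{n-1}\frac{\pi_d}{\alpha^2}\|G\|_F^2\ge\frac{\pi_d}4\|G\|_F^2 .
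\]
Summing over $l$ proves \eqref{eqn:g3}.
\end{proof}

\subsection{One-step analysis}

\begin{lemma}\label{lem:step}
Under \eqref{eqn:good}, if $\eta\le(50\beta\Lambda)^{-1}$, then
\begin{equation}\label{eqn:step}
 \cR^+\le\cR-\frac\eta2\|\nabla\cR\|^2,\qquad \delta^+\le\delta+2\eta^2\|\nabla\cR\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $N=\|\nabla\cR\|$, $h=\eta\sum_{l\le n}\|\nabla_l\cR\|_F$ and $w=\eta\|\nabla_L\cR\|_F$. Then $h\le\eta\sqrt nN$ and $w\le\eta N$. By \eqref{eqn:weights}, $\|\nabla_l\cR\|_F\le\alpha^nb\|G\|_F\le\sqrt2\beta\rho^2$ for $l\le n$. So $h\le\sqrt2/50$, and hence
\[
 \exp(h)\le2,\qquad\exp(h)-1\le2h,\qquad\exp(h)-1-h\le h^2 .
\]

Expand $P^+=(W_L-\eta\nabla_L\cR)\cdots(W_1-\eta\nabla_1\cR)=P+P_1+P_2$, where $P_1$ collects the terms with exactly one gradient factor. By \eqref{eqn:gd}, $\langle G,P_1\rangle=-\eta N^2$. The terms containing $W_L$ and exactly $j\ge1$ hidden-layer gradients have total Frobenius norm at most $\alpha^nbh^j/j!$. The terms containing $\nabla_L\cR$ and exactly $j\ge0$ hidden-layer gradients have total Frobenius norm at most $\alpha^nwh^j/j!$. We sum over $j$ and use $\sqrt n\,\alpha^nb\le\sqrt{2\Lambda}$ and $\alpha^n\le\sqrt{3\Lambda}$:
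\begin{align*}
 \|P^+-P\|_F&\le\alpha^n(2bh+2w)\le2(\sqrt2+\sqrt3)\sqrt\Lambda\,\eta N\le\sqrt{40\Lambda}\,\eta N,\\
 \|P_2\|_F&\le\alpha^n(bh^2+2wh)\le(\sqrt2+2\sqrt3)\sqrt{n\Lambda}\,\eta^2N^2\le5\sqrt{n\Lambda}\,\eta^2N^2 .
\end{align*}
Since $\sqrt n\|G\|_F\le\beta\sqrt\Lambda$, the smoothness of $F$ gives
\[
 \cR^+-\cR\le\langle G,P_1+P_2\rangle+\frac\beta2\|P^+-P\|_F^2\le-\eta N^2+25\beta\Lambda\eta^2N^2\le-\frac\eta2N^2 .
\]

For the drift, \eqref{eqn:gd} gives $W_{l+1}^\T\nabla_{l+1}\cR=(\nabla_l\cR)W_l^\T$. The terms linear in $\eta$ therefore cancel, and
\[
 D_l^+-D_l=\eta^2\left[(\nabla_{l+1}\cR)^\T\nabla_{l+1}\cR-\nabla_l\cR\,(\nabla_l\cR)^\T\right].
\]
Taking norms and summing over $l\le n$ counts each layer at most twice.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}

\begin{proof}
At $t=0$ we have $\delta=0$ and $\cR=F(0)$. Suppose that \eqref{eqn:good} holds at times $0,\dots,t$. By Lemma~\ref{lem:step}, neither $\cR$ nor $\delta+4\eta\cR$ increases up to time $t+1$. Using \eqref{eqn:basic},
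\[
 \delta(t+1)\le4\eta F(0)\le2\eta\beta\rho^2\le\frac1{25L}.
\]
So \eqref{eqn:good} holds at time $t+1$, and by induction at all times. Now \eqref{eqn:step} and \eqref{eqn:g0} give $\cR(t+1)\le(1-\frac34\eta\mu)\cR(t)$.
\end{proof}

In particular, Lemmas~\ref{lem:weights}--\ref{lem:step} apply at every iterate.

\section{Proof of the square-root bound}\label{app:main}

\subsection{A gradient inequality at every loss level}

We use standard facts on globally subanalytic sets, that is, sets definable in the o-minimal structure $\R_{\mathrm{an}}$ \cite{vdd,vddm}. We call them \emph{definable}. The class contains the semialgebraic sets and the graphs of real analytic functions restricted to compact boxes. It is closed under Boolean operations, products and projections, and it has the following properties.
\begin{enumerate}
\item[(F1)] A definable subset of $\R$ is a finite union of points and intervals.
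\item[(F2)] A definable family of nonempty sets has a definable selection.
\item[(F3)] If $g:(0,u_0)\to\R$ is definable and bounded, there is an integer $q\ge1$ such that $g(s^q)$ equals a convergent power series in $s$ for all small $s>0$.
\end{enumerate}

The next lemma involves only $F$, so its constants do not depend on the depth. Selecting a worst point on each level set and differentiating along the resulting arc is a classical method for \L{}ojasiewicz-type inequalities \cite{bochnak,kurdyka}. We combine it with the Smith normal form of the arc in order to bring in the spectral radius.

\begin{lemma}\label{lem:level}
Let $F:\R^{k\times d}\to\R$ be real analytic, and let $\rho>0$ and $v\in\R$. There are $\zeta,c>0$ and $\theta\in(0,\frac12]$ with the following property. If $\|P\|_F\le\rho$ and $u=|F(P)-v|\le\zeta$, then, with $G=\nabla F(P)$,
\[
 \spr(P^\T G)\ge\frac u{2d}\qquad\text{or}\qquad\Gamma(P)\ge c\,u^{1-\theta}.
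\]
\end{lemma}

\begin{proof}
The case $u=0$ is trivial. We treat the two signs of $F(P)-v$ separately and take the smaller constants at the end, with $\zeta\le1$. Fix a sign, and for $u>0$ let
\[
 K_u=\left\{P:\ \|P\|_F\le\rho,\ F(P)=v\pm u,\ \spr(P^\T\nabla F(P))\le\frac u{2d}\right\}.
\]
The spectral radius is continuous and semialgebraic, so this is a definable family of compact sets. By (F1), $K_u$ is either empty for all small $u$ or nonempty for all small $u$. In the first case we are done.

In the second case, use (F2) to select a minimizer of $\Gamma$ on each $K_u$. Apply (F3) to its entries, with a common $q$. We obtain a matrix $P(s)$ of convergent power series that minimizes $\Gamma$ on $K_{s^q}$ for all small $s>0$. The entries of $G(s)=\nabla F(P(s))$, $P^\T G$ and $GP^\T$ are also convergent power series.

Suppose first that some entry of $P^\T G$ or $GP^\T$ has order at most $q-1$ at $s=0$. Then $\Gamma(P(s))\ge cs^{q-1}$ for small $s$. This means that $\Gamma\ge cu^{1-1/q}$ on $K_u$ for small $u$, and the lemma holds with $\theta=\min\{1/q,1/2\}$. It remains to rule out
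\begin{equation}\label{eqn:contra}
 P^\T G=O(s^q),\qquad GP^\T=O(s^q).
\end{equation}

The convergent real power series form a principal ideal domain, in which every nonzero element is a unit times a power of $s$. The Smith normal form thus gives
\[
 P(s)=A(s)\Delta(s)B(s).
\]
Here $A$ and $B$ are square, analytic and invertible near $s=0$. The only nonzero entries of the $k\times d$ matrix $\Delta$ are $\Delta_{ii}=s^{m_i}$ for $i\le r$, where $r\le\min\{k,d\}$ and $0\le m_1\le\dots\le m_r$ are integers. Put $H=A^\T GB^\T$, which is analytic. By \eqref{eqn:contra},
\begin{equation}\label{eqn:smith}
 \Delta^\T H=(B^\T)^{-1}(P^\T G)B^\T=O(s^q),\qquad H\Delta^\T=A^\T(GP^\T)(A^\T)^{-1}=O(s^q).
\end{equation}
So the $d\times d$ matrix $M=\lim_{s\to0}s^{-q}\Delta^\T H$ exists. Since $\Delta^\T H$ is similar to $P^\T G$ and $P(s)\in K_{s^q}$, we have $\spr(M)\le1/(2d)$.

The rows of $M$ with index $i>r$ vanish, and $M_{ij}=\lim_{s\to0}s^{m_i-q}H_{ij}$ for $i\le r$. For $i,j\le r$, the second relation in \eqref{eqn:smith} says that $s^{m_j-q}H_{ij}$ is bounded. Hence $M_{ij}=0$ whenever $m_i>m_j$. Thus $M$ is block upper triangular, with a diagonal block $M^{(m)}$ for each nonempty set $I_m=\{i\le r:m_i=m\}$, followed by a zero block. The eigenvalues of these blocks are eigenvalues of $M$, so
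\[
 |\tr M^{(m)}|\le\frac{|I_m|}{2d}.
\]
Also $M^{(m)}=0$ for $m>q$, because $H$ is bounded.

Now apply $s\,\frac{\mathrm d}{\mathrm ds}$ to $F(P(s))=v\pm s^q$. Since $P'=A'A^{-1}P+A\Delta'B+PB^{-1}B'$,
\[
 \pm qs^q=s\langle GP^\T,A'A^{-1}\rangle+\sum_{i\le r}m_is^{m_i}H_{ii}+s\langle P^\T G,B^{-1}B'\rangle .
\]
The first and last terms are $O(s^{q+1})$ by \eqref{eqn:contra}. Dividing by $s^q$ and letting $s\to0$, we obtain
\[
 q=\Big|\sum_{m\le q}m\tr M^{(m)}\Big|\le q\,\frac r{2d}\le\frac q2 .
\]
This contradiction rules out \eqref{eqn:contra}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Below, $c$ and $C$ are positive constants that depend only on $F$ and may change from line to line. The condition on $\eta$ gives $1/(\eta L)\ge50\beta\rho^2$. So an additive term $C\log L$ in the iteration count can be absorbed into $C/(\eta\sqrt L)$.

Theorem~\ref{thm:linear} gives $T(\eps)\le C\eta^{-1}(1+\log(1/\eps))$. Since $\log(1/\eps)\le\log L+\log(1+1/(L\eps))$, this proves all three bounds on any bounded range of depths. We may therefore assume that $L$ exceeds a constant depending on $F$. In particular, $\omega=\log(3\Lambda)\le\min\{n/2,\,2\log L\}$.

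\emph{Step 1: covering the loss levels.} Apply Lemma~\ref{lem:level} to each $v\in[0,F(0)]$. Decrease its radius $\zeta_v$ so that $\zeta_v\le1$, and so that $\zeta_v\le v/2$ if $v>0$. Finitely many windows $(v-\zeta_v,v+\zeta_v)$ cover $[0,F(0)]$. One of them has center $0$, since no other window contains $0$. Take the smallest $c$ and $\theta$ among these windows. By \eqref{eqn:g1} and \eqref{eqn:g2}, whenever $\cR(t)$ lies in the window with center $v$,
\begin{equation}\label{eqn:window}
 \|\nabla\cR(t)\|^2\ge cL\min\left\{u^2,\ \frac{u^{2-2\theta}}{\log L}\right\},\qquad u=|\cR(t)-v| .
\end{equation}

\emph{Step 2: reaching loss $L^{-1/2}$.} The descent inequality in \eqref{eqn:step} gives a counting rule. If $J$ is an interval and $\|\nabla\cR(t)\|^2\ge Q>0$ whenever $\cR(t)\in J$, then at most $1+2|J|/(\eta Q)$ iterates have their loss in $J$.

Fix a window with center $v$. If $v>0$, then $\cR\ge v/2$ in the window, so $\|\nabla\cR\|^2\ge3\mu v/4$ by \eqref{eqn:g0}. Hence at most $1+C/(\eta\sqrt L)$ iterates in this window have $u\le L^{-1/2}$. If $v=0$, the iterates with $u\le L^{-1/2}$ have already reached the required loss.

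The rest of the window is covered by the shells $u_j<u\le2u_j$, where $u_j=2^jL^{-1/2}<1$ and $j\ge0$. There are at most $C\log L$ shells. Each meets the window in at most two intervals, of length at most $u_j$. By \eqref{eqn:window}, the number of iterates in the $j$-th shell is at most
\[
 2+\frac C\eta\left(\frac1{Lu_j}+\frac{\log L}{Lu_j^{1-2\theta}}\right)\le2+\frac C{\eta\sqrt L}\left(2^{-j}+L^{-\theta}\log L\right),
\]
where we used $\theta\le1/2$. Sum over $j$ and over the windows. Since $L^{-\theta}\log^2L$ is bounded,
\begin{equation}\label{eqn:phase1}
 T(L^{-1/2})\le C\log L+\frac C{\eta\sqrt L}\le\frac C{\eta\sqrt L}.
\end{equation}

\emph{Step 3: from $L^{-1/2}$ to $\eps$.} From now on $\cR\le L^{-1/2}$, so $\|P-\Phi\|_F^2\le2/(\mu\sqrt L)$.

Suppose that $\Phi$ has rank $r=\min\{k,d\}$. For large $L$ we have $\sigma_r(P)\ge\sigma_r(\Phi)/2$. If $k\le d$, then $\|P^\T G\|_F\ge\sigma_r(P)\|G\|_F$. If $k\ge d$, the same bound holds for $\|GP^\T\|_F$. So \eqref{eqn:g2}, \eqref{eqn:basic} and \eqref{eqn:step} give
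\[
 \cR^+\le\left(1-\frac{c\eta L}{\log L}\right)\cR .
\]
If also $k=d$, then $|\det P|\ge(\sigma_d(\Phi)/2)^d$, and \eqref{eqn:g3} improves this to $\cR^+\le(1-c\eta L)\cR$. Together with \eqref{eqn:phase1}, these estimates prove the first two cases.

For a general target, use the window with center $0$. For large $L$ it contains $[0,L^{-1/2}]$, and $\cR^{2\theta}\le L^{-\theta}\le1/\log L$. So \eqref{eqn:window} gives $\|\nabla\cR\|^2\ge cL\cR^2$. Combined with \eqref{eqn:g0} and \eqref{eqn:step}, this yields $\cR^+\le[1-c\eta(1+L\cR)]\cR$. As long as $\cR^+>0$, it follows that
\[
 \frac1{\cR^+}+L\ge(1+c\eta)\left(\frac1\cR+L\right).
\]
The quantity $1/\cR+L$ is at least $L$ initially, and $\cR\le\eps$ once it reaches $1/\eps+L$. Since $\eta\le1/(50\beta)$, this takes at most $1+C\eta^{-1}\log(1+1/(L\eps))$ further iterations. This proves the third case.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ls}}

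\begin{proof}
Let $\Phi=YX^\dagger$, where $X^\dagger$ is the pseudoinverse. Then $\rank\Phi=\rank(YX^\T)$, and the loss exceeds its minimum by $\frac12\|(P-\Phi)X\|_F^2$. Let the columns of $V\in\R^{d\times d'}$ and $U\in\R^{k\times k'}$ be orthonormal bases of the column spaces of $X$ and $\Phi$. We can write $X=V\tilde X$ and $\Phi=U\tilde\Phi V^\T$, where $\tilde X$ and $\tilde\Phi$ both have full row rank. The function
\[
 \tilde F(\tilde P)=\tfrac12\|(\tilde P-\tilde\Phi)\tilde X\|_F^2,\qquad\tilde P\in\R^{k'\times d'},
\]
is analytic and satisfies \eqref{eqn:assume} with $\mu=s^2$ and $\beta=\|X\|_2^2$. If $\tilde F(\tilde P)\le\tilde F(0)$, then $\|\tilde P\tilde X\|_F\le2\|\Phi X\|_F\le2\|Y\|_F$. So $\rho\le2\|Y\|_F/s$ for this loss.

Let $\tilde\cR$ be the objective \eqref{eqn:loss} for $\tilde F$, and consider weights of the form
\[
 W_l=V\tilde W_lV^\T+(I-VV^\T)\quad(l\le n),\qquad W_L=U\tilde W_LV^\T .
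\]
For these, $P=U\tilde W_{L:1}V^\T$, and the excess loss equals $\tilde\cR$. The gradient with respect to $P$ is $U\nabla\tilde F(\tilde W_{L:1})V^\T$. Hence $\nabla_l\cR=V(\nabla_l\tilde\cR)V^\T$ for $l\le n$, and $\nabla_L\cR=U(\nabla_L\tilde\cR)V^\T$. The ZAS initialization has this form, with $(\tilde W_l)$ also at the ZAS initialization. So the iterates keep the form, and $(\tilde W_l)$ follows gradient descent on $\tilde\cR$.

The stated learning rate is admissible in Theorem~\ref{thm:main} and is of order $1/L$. The second case of that theorem always applies, because $\rank\tilde\Phi=k'\le d'$. If $\rank(YX^\T)=\rank X$, then $k'=d'$ and the first case applies.
\end{proof}

\end{document}
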